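# An Elementary Proof of the Benefits of Linear Dynamic State Feedback in Co-stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two systems are co-stabilizable when one controller stabilizes both. Zeng, Ozay, and Sznaier recently proved that two families of scalar discrete-time pairs, and one family of high-dimensional pairs, are co-stabilizable by linear dynamic state feedback but not by linear static state feedback. Their proof uses coprime factorizations and the parity interlacing theorem. In this paper, we prove the same statements by splitting the all-ones matrix into two triangular matrices and changing basis once. The proof is constructive and uses only basic linear algebra. It also gives the least controller memory for scalar pairs that share a nonzero input gain or a pole $a>1$. The accompanying impossibility results follow from the sign of a determinant.

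## I. Introduction

A controller learned from data has to work for all the models that the data leave plausible. Pairs of similar systems with no common stabilizing controller therefore lead to lower bounds for learning to stabilize [1], [2]. These bounds concern static feedback. Zeng, Ozay, and Sznaier [3] asked what changes when the controller has memory. Their main result [3, Theorem 1] separates dynamic from static feedback for two families of scalar pairs. They extend the separation to the pair of [2], and show that it fails for the pair of [1].

The proof in [3] passes to continuous time, computes coprime factorizations, forms an auxiliary plant, and locates its real poles and zeros. The controller then comes from two theorems of robust control: the reduction of two-plant stabilization to strong stabilization [4], and the parity interlacing criterion [5]. The argument exhibits no controller, and [3] leaves open how much memory is needed.

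Our starting point is that, for a scalar system with nonzero input gain, *every* real square matrix is the closed-loop matrix of some dynamic controller. We can therefore choose two stable closed loops first and read off the gains afterwards. We choose them triangular up to a common change of basis, so their stability is visible on the diagonal. Our contributions are as follows:

- We give a short, self-contained proof of [3, Theorem 1] that uses no transfer functions and no result from control theory. We also prove Theorems 2–4 of [3] at full strength.
- The same construction attains the least possible memory for both scalar families. For the $n$-dimensional pair of [2], it determines the least memory to within $n-1$.

Several earlier results are close to ours. Gündeş [6] showed in the factorization framework that a plant and any positive multiple of it have a common stabilizer, which covers existence for the second scalar family. Ghosh [7] showed that the orders of two co-stabilizable plants do not bound the order of a common stabilizer. Fujinami et al. [8] give numerical instances of the first family.

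We borrow two ideas. Prescribing two spectra through upper and lower triangular summands or factors is classical in matrix theory. The additive form follows from Fillmore's theorem [9], and the multiplicative form is due to Sourour [10]. We need only an explicit rank-one instance and invoke neither theorem. The determinant sign argument for impossibility appears in Shakouri, Heidema, and van Waarde [11, Theorem 18], for a pole at $2$.

Section II fixes the setting, and Section III states the results. Section IV presents the construction as an algorithm, with two examples. Section V concludes. The proofs are in the appendix, where Parts A and B make up the whole proof of the main theorem.

## II. Problem Setup

We use the setting of [3], and all matrices are real. The system is
$$\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf B\mathbf u_t,\qquad \mathbf x_t\in\mathbb R^n.$$
A linear dynamic state feedback controller with *memory* $p\ge0$ has the form
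$$\mathbf z_{t+1}=\mathbf F\mathbf z_t+\mathbf G\mathbf x_t,\qquad \mathbf u_t=\mathbf H\mathbf z_t+\mathbf K\mathbf x_t,\qquad \mathbf z_t\in\mathbb R^p. \tag{1}$$
Linear static state feedback is the case $p=0$. The joint state $(\mathbf x_t,\mathbf z_t)$ evolves under the closed-loop matrix
$$\mathbf D=\begin{bmatrix}\mathbf A+\mathbf B\mathbf K&\mathbf B\mathbf H\\ \mathbf G&\mathbf F\end{bmatrix}.$$
A square matrix is *stable* if all its eigenvalues have modulus less than $1$.

**Definition 1 (Co-stabilization).** A controller (1) *co-stabilizes* two systems if both closed-loop matrices are stable.

As in [3], $\mathbf F$ itself need not be stable.

## III. Static vs. Dynamic Linear State Feedback

Theorems 1–4 below are those of [3], with the same numbering. Propositions 1 and 2 are the refinements that our proof provides. Table I summarizes the results.

**Table I. Co-stabilization with memory $p$,** where $\kappa_a:=\frac{a+1}{a-1}$ for $a>1$.

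| Pair | Condition | Result |
|---|---|---|
| (2), $b_1=b_2$ | iff $\lvert a_1-a_2\rvert<2(p+1)$ | Thm. 1, Prop. 1 |
| (2), $a_1=a_2=a>1$ | iff $\kappa_a^{-(p+1)}<b_1/b_2<\kappa_a^{p+1}$ | Thm. 1, Prop. 1 |
| (2), $a_1=a_2=a$, $\lvert a\rvert\ge1$, $b_1=-b_2$ | never | Thm. 2 |
| Pair of [2], $\beta=1+\bar b r^{n-1}/v^n$ | if $\beta<\kappa_r^{p+1}$; only if $\beta<\kappa_r^{p+n}$ | Thm. 3, Prop. 2 |
| Pair of [1], $r>1$ | never | Thm. 4 |

### A. Scalar Systems

Consider the pair
$$S_i:\quad x_{t+1}=a_ix_t+b_iu_t,\qquad b_i\neq0,\quad i\in\{1,2\}. \tag{2}$$
With $N=p+1$, its closed-loop matrices are
$$\mathbf D_i=\begin{bmatrix}a_i+b_iK&b_i\mathbf H\\ \mathbf G&\mathbf F\end{bmatrix}\in\mathbb R^{N\times N}. \tag{3}$$

**Theorem 1.** *Suppose that the pair (2) satisfies one of the following:*

1. *$|a_1|,|a_2|>1$, $|a_1-a_2|>2$, and $b_1=b_2$;*
2. *$a_1=a_2=a>1$ and $b_1/b_2>\frac{a+1}{a-1}$.*

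*Then some linear dynamic state feedback controller co-stabilizes the pair, and no linear static one does.*

One pair of matrices handles both cases. Let $\mathbf J$ be the $N\times N$ all-ones matrix. For $|\lambda|<1$, set
$$\mathbf M_1=\lambda\begin{bmatrix}1&2&\cdots&2\\0&1&\ddots&\vdots\\ \vdots&\ddots&\ddots&2\\0&\cdots&0&1\end{bmatrix},\qquad \mathbf M_2=-\mathbf M_1^\top. \tag{4}$$
Both are stable, since they are triangular with diagonal entries $\pm\lambda$. Their difference is $\mathbf M_1-\mathbf M_2=2\lambda\mathbf J$, which has rank one when $\lambda\ne0$. We show that, for suitable $N$ and $\lambda$, they are the two closed loops (3) written in another basis.

The memory used by this construction cannot be lowered.

**Proposition 1.** *Consider the pair (2) and an integer $p\ge0$.*

1. *If $b_1=b_2$, a co-stabilizing controller (1) with memory $p$ exists if and only if $|a_1-a_2|<2(p+1)$.*
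2. *If $a_1=a_2=a>1$, such a controller exists if and only if $\kappa_a^{-(p+1)}<b_1/b_2<\kappa_a^{p+1}$.*

For these two families and general controllers (1), this answers the question in [3] about memory and the co-stabilization gap. We do not claim that the same thresholds are attained by the smaller class of state-history controllers $u_t=\sum_{j=0}^pk_jx_{t-j}$.

For a common unstable pole and opposite input gains, no amount of memory is enough.

**Theorem 2.** *If $a_1=a_2=a$ with $|a|\ge1$, and $b_1=-b_2>0$, then no controller (1), static or dynamic, co-stabilizes the pair (2).*

### B. exp(n)-Hard Systems

For $n\ge2$ and $i\in\{3,4\}$, the high-dimensional systems of [3] are, in coordinates,
$$S_i:\quad\begin{cases}x^{(1)}_{t+1}=rx^{(1)}_t+\alpha_ivx^{(2)}_t+b^{(i)}u_t,\\ x^{(j)}_{t+1}=vx^{(j+1)}_t\qquad(2\le j<n),\\ x^{(n)}_{t+1}=vu_t.\end{cases} \tag{5}$$
Each has a single unstable mode, so the scalar results apply.

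**Theorem 3.** *In (5), let $r>1$, $0<v<\frac{r-1}{2}$, $\alpha_3=\alpha_4=1$, $b^{(3)}=0$, and $b^{(4)}=\bar b>\left(\frac{2v}{r-1}\right)^n$. Then some linear dynamic state feedback controller co-stabilizes the pair, and no linear static one does.*

In [3], the static half is quoted from [2], where it is proved with Ackermann's formula and the Jury test. We obtain both halves from the following bounds.

**Proposition 2.** *In (5), let $r>1$, $v>0$, $\alpha_3=\alpha_4=1$, $b^{(3)}=0$, and $b^{(4)}=\bar b>0$. Put $\beta=1+\bar b\,r^{n-1}/v^n$. A co-stabilizing controller (1) with memory $p$ exists if $\beta<\kappa_r^{p+1}$, and only if $\beta<\kappa_r^{p+n}$.*

**Remark 1.** Fix $r>1$ and $0<v<\frac{r-1}{2}$. The necessary condition gives
$$\bar b<r\kappa_r^{\,p}\left(\frac{v\kappa_r}{r}\right)^n,\qquad\text{where}\quad \frac{v\kappa_r}{r}<\frac{r+1}{2r}<1.$$
For fixed memory, the admissible $\bar b$ is thus exponentially small in $n$. For fixed $\bar b>0$, the two bounds show that the least memory is $\Theta(n)$.

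The last pair inherits the obstruction of Theorem 2.

**Theorem 4.** *In (5), let $r>1$, $0<v<1$, $\alpha_3=1$, $\alpha_4=-1$, and $b^{(3)}=b^{(4)}=0$. Then no controller (1) co-stabilizes the pair.*

## IV. Co-Stabilization by Triangular Splitting

For either pair in Theorem 1, the proof gives the following procedure. By Proposition 1, its output has the least possible memory.

**Algorithm 1.**

1. Take the least $N\ge1$ for which $|\lambda|<1$, where
$$\lambda=\frac{a_1-a_2}{2N}\quad\text{(Case 1)},\qquad \lambda=a\,\frac{1-(b_1/b_2)^{1/N}}{1+(b_1/b_2)^{1/N}}\quad\text{(Case 2)}.$$
2. Form (4). Set $\mathbf R=\mathbf M_1-\mathbf M_2$ in Case 1, and $\mathbf R=(\mathbf M_2-\mathbf M_1)(a\mathbf I-\mathbf M_2)^{-1}$ in Case 2.
3. Let the columns of $\mathbf W$ be the all-ones vector, which spans the range of $\mathbf R$, followed by a basis of $\ker\mathbf R$.
4. Set $\mathbf D_2=\mathbf W^{-1}\mathbf M_2\mathbf W$ and read off $(K,\mathbf H,\mathbf G,\mathbf F)$ from (3).

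**Example 1.** Let $b_1=b_2=b$ and $2<|a_1-a_2|<4$. Then $N=2$, and $\mathbf W=\begin{bmatrix}1&1\\1&-1\end{bmatrix}$ gives
$$\mathbf D_1=\lambda\begin{bmatrix}2&-1\\1&0\end{bmatrix},\qquad \mathbf D_2=\lambda\begin{bmatrix}-2&-1\\1&0\end{bmatrix}.$$
Here $F=0$, so the controller is the state-history law
$$u_t=-\frac{a_1+a_2}{2b}\,x_t-\frac{(a_1-a_2)^2}{16b}\,x_{t-1}.$$
This matches the threshold $4$ found in [3, Proposition 1].

**Example 2.** Let $a=2$, $b_1=4$, and $b_2=1$. Then $N=2$ and $\lambda=-2/3$. With $\mathbf W=\begin{bmatrix}1&1\\1&-2\end{bmatrix}$ we get $(K,H,G,F)=\frac19(-8,4,-4,2)$ and
$$\mathbf D_1=\frac19\begin{bmatrix}-14&16\\-4&2\end{bmatrix},\qquad \mathbf D_2=\frac19\begin{bmatrix}10&4\\-4&2\end{bmatrix}.$$
The characteristic polynomials are $(z+\frac23)^2$ and $(z-\frac23)^2$.

## V. Conclusion and Future Work

In the two scalar families of [3], the systems fix either the difference of two closed-loop traces or the ratio of two determinants. Memory helps because it spreads this fixed discrepancy over more eigenvalues, and the matrices (4) spread it evenly. Two questions are not settled here: the exact least memory in Proposition 2, and the exact gap for state-history controllers of a general horizon.

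## Appendix

### A. A Preliminary Fact from Linear Algebra

**Lemma 1.** *Let $\mathbf R\in\mathbb R^{N\times N}$ have rank one and trace $\tau$. Then $\det(\mathbf I+\mathbf R)=1+\tau$. If $\tau\neq0$, there is a real invertible $\mathbf W$ with*
$$\mathbf W^{-1}\mathbf R\mathbf W=\tau\mathbf E,\qquad \mathbf E:=\operatorname{diag}(1,0,\dots,0).$$

*Proof.* The kernel has dimension $N-1$, so the eigenvalues are $\tau,0,\dots,0$. This gives the determinant. Writing $\mathbf R=\mathbf f\mathbf g^\top$, we have $\mathbf R\mathbf f=\tau\mathbf f$. If $\tau\ne0$, take as columns of $\mathbf W$ the vector $\mathbf f$ followed by a basis of the kernel. ∎

### B. Proof of Theorem 1

*Static feedback.* Suppose that $d_i=a_i+b_iK\in(-1,1)$ for $i=1,2$. In Case 1, $|a_1-a_2|=|d_1-d_2|<2$. In Case 2, $b_iK=d_i-a\neq0$, so $b_1/b_2=(a-d_1)/(a-d_2)<\frac{a+1}{a-1}$. Both contradict the hypothesis.

*Dynamic feedback.* Since $b_2\ne0$, the gains in (3) can be chosen to make $\mathbf D_2$ any real $N\times N$ matrix.

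**Case 1: $b_1=b_2$.** By (3), every controller satisfies
$$\mathbf D_1=\mathbf D_2+(a_1-a_2)\mathbf E. \tag{6}$$
Take $N$ with $|a_1-a_2|<2N$, and put $\lambda=(a_1-a_2)/(2N)$ in (4). Then $\mathbf R=\mathbf M_1-\mathbf M_2=2\lambda\mathbf J$ has rank one and trace $a_1-a_2\neq0$. Take $\mathbf W$ from Lemma 1, and choose the gains so that $\mathbf D_2=\mathbf W^{-1}\mathbf M_2\mathbf W$. By (6),
$$\mathbf D_1=\mathbf W^{-1}(\mathbf M_2+\mathbf R)\mathbf W=\mathbf W^{-1}\mathbf M_1\mathbf W.$$

**Case 2: $a_1=a_2=a>1$.** Put $\beta=b_1/b_2\ne1$. The first row of $a\mathbf I-\mathbf D_i$ is $-b_i[K\ \ \mathbf H]$, and the other rows do not depend on $i$. Hence every controller satisfies
$$a\mathbf I-\mathbf D_1=\bigl(\mathbf I+(\beta-1)\mathbf E\bigr)(a\mathbf I-\mathbf D_2). \tag{7}$$
Take $N$ with $\kappa_a^{-N}<\beta<\kappa_a^N$. The map $\lambda\mapsto\frac{a-\lambda}{a+\lambda}$ sends $(-1,1)$ onto $(\kappa_a^{-1},\kappa_a)$, so some nonzero $\lambda\in(-1,1)$ satisfies $\left(\frac{a-\lambda}{a+\lambda}\right)^N=\beta$. Use this $\lambda$ in (4). The matrix $\mathbf R=(\mathbf M_2-\mathbf M_1)(a\mathbf I-\mathbf M_2)^{-1}$ has rank one, and
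$$a\mathbf I-\mathbf M_1=(\mathbf I+\mathbf R)(a\mathbf I-\mathbf M_2).$$
Taking determinants gives $\operatorname{tr}\mathbf R=\beta-1\ne0$. Take $\mathbf W$ from Lemma 1, and choose the gains so that $\mathbf D_2=\mathbf W^{-1}\mathbf M_2\mathbf W$. By (7),
$$a\mathbf I-\mathbf D_1=\mathbf W^{-1}(\mathbf I+\mathbf R)(a\mathbf I-\mathbf M_2)\mathbf W=a\mathbf I-\mathbf W^{-1}\mathbf M_1\mathbf W.$$

In both cases, each $\mathbf D_i$ is similar to the stable matrix $\mathbf M_i$. ∎

### C. Proof of Proposition 1

We first record a standard property of stable matrices.

**Lemma 2.** *Let $\mathbf D\in\mathbb R^{N\times N}$ be stable, and let $a$ be real with $|a|\ge1$. Then $\det(a\mathbf I-\mathbf D)$ is nonzero and has the sign of $a^N$. If $a>1$, then*
$$(a-1)^N<\det(a\mathbf I-\mathbf D)<(a+1)^N.$$

*Proof.* The characteristic polynomial is real and monic, and it has no root in $(-\infty,-1]$ or $[1,\infty)$. On each of these rays it therefore has the sign of its leading term. If $a>1$, every eigenvalue $\mu$ satisfies $a-1<|a-\mu|<a+1$. Multiplying over the eigenvalues gives the bounds. ∎

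*Proof of Proposition 1.* Let $N=p+1$. We start with sufficiency. If the two systems coincide, choose the gains so that $\mathbf D_1=\mathbf D_2=\mathbf 0$. Otherwise the construction in Appendix B applies. It used only $0<|a_1-a_2|<2N$ in Case 1, and only $\beta\neq1$ and $\kappa_a^{-N}<\beta<\kappa_a^N$ in Case 2.

Conversely, suppose that $\mathbf D_1$ and $\mathbf D_2$ are stable. If $b_1=b_2$, taking traces in (6) gives
$$|a_1-a_2|=|\operatorname{tr}\mathbf D_1-\operatorname{tr}\mathbf D_2|<2N.$$
If $a_1=a_2=a>1$, taking determinants in (7) gives
$$\frac{b_1}{b_2}=\frac{\det(a\mathbf I-\mathbf D_1)}{\det(a\mathbf I-\mathbf D_2)},$$
which lies in $(\kappa_a^{-N},\kappa_a^N)$ by Lemma 2. ∎

### D. Proof of Theorem 2

We argue as in [11, Theorem 18]. Identity (7) holds for any common pole $a$. With $\beta=-1$, it gives $\det(a\mathbf I-\mathbf D_1)=-\det(a\mathbf I-\mathbf D_2)$. If both closed loops were stable, these determinants would be nonzero and of the same sign by Lemma 2, a contradiction. ∎

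### E. Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* Apply the same invertible change of coordinates to both systems:
$$y=\sum_{j=1}^n(v/r)^{j-1}x^{(j)},\qquad \mathbf w=(x^{(2)},\dots,x^{(n)})^\top.$$
Substituting in (5) gives
$$y_{t+1}=ry_t+c_iu_t,\qquad c_i=b^{(i)}+v^n/r^{n-1}, \tag{8}$$
$$\mathbf w_{t+1}=v\mathbf S\mathbf w_t+v\mathbf e\,u_t. \tag{9}$$
Here $\mathbf S$ is the nilpotent upper shift matrix, and $\mathbf e$ is the last standard basis vector of $\mathbb R^{n-1}$. Note that $c_4/c_3=\beta>1$ and that (9) does not depend on $i$.

If $\beta<\kappa_r^{p+1}$, Proposition 1 gives a controller with memory $p$ that reads only $y$ and co-stabilizes the scalar pair (8). In the coordinates $((y,\mathbf z),\mathbf w)$, each full closed-loop matrix is block triangular. Its diagonal blocks are the stable closed loop of (8) and the nilpotent matrix $v\mathbf S$, so it is stable.

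Conversely, suppose that a controller with memory $p$ co-stabilizes (5). Regard (9) as part of this controller. The result is a controller of the form (1) with input $y$, state $(\mathbf w,\mathbf z)$, and memory $p+n-1$, and it co-stabilizes (8). Proposition 1 gives $\beta<\kappa_r^{p+n}$. ∎

*Proof of Theorem 3.* Since $\kappa_r>1$, Proposition 2 gives a co-stabilizing controller for all large $p$. For the static half, the binomial theorem and $r>1$ give
$$(r+1)^n-(r-1)^n=2\sum_{k\text{ odd}}\binom nk r^{n-k}\le2^nr^{n-1}.$$
The hypothesis on $\bar b$ therefore implies
$$\beta>1+\frac{2^nr^{n-1}}{(r-1)^n}\ge\kappa_r^n,$$
and Proposition 2 excludes $p=0$. ∎

### F. Proof of Theorem 4

Suppose that a controller (1) co-stabilizes the pair. The equations for $x^{(2)},\dots,x^{(n)}$ do not depend on $i$, so we may regard them as part of the controller. The enlarged controller has the form (1), with input $x^{(1)}$, state $(x^{(2)},\dots,x^{(n)},\mathbf z)$, and output $\tilde u=x^{(2)}$. It co-stabilizes the scalar pair $x^{(1)}_{t+1}=rx^{(1)}_t\pm v\tilde u_t$, which contradicts Theorem 2. ∎

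## References

[1] A. Tsiamis, I. M. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," in *Conference on Learning Theory*, 2022, pp. 3820–3857.

[2] X. Zeng, Z. Liu, Z. Du, N. Ozay, and M. Sznaier, "On the hardness of learning to stabilize linear systems," arXiv:2311.11151, 2023.

[3] X. Zeng, N. Ozay, and M. Sznaier, "Benefits of linear dynamic state feedback in co-stabilization," arXiv:2609.23692, 2026.

[4] M. Vidyasagar and N. Viswanadham, "Algebraic design techniques for reliable stabilization," *IEEE Transactions on Automatic Control*, vol. 27, no. 5, pp. 1085–1095, 1982.

[5] D. C. Youla, J. J. Bongiorno, and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," *Automatica*, vol. 10, pp. 159–173, 1974.

[6] A. N. Gündeş, "Simultaneous stabilizability of P and KP," *Systems & Control Letters*, vol. 27, pp. 129–134, 1996.

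[7] B. K. Ghosh, "Simultaneous partial pole placement: A new approach to multimode system design," *IEEE Transactions on Automatic Control*, vol. 31, no. 5, pp. 440–443, 1986.

[8] T. Fujinami, B. D. Lee, A. Tsiamis, N. Matni, and G. J. Pappas, "Policy gradient over history-dependent policy classes for LQR with domain randomization," arXiv:2609.16300, 2026.

[9] P. A. Fillmore, "On similarity and the diagonal of a matrix," *American Mathematical Monthly*, vol. 76, pp. 167–169, 1969.

[10] A. R. Sourour, "A factorization theorem for matrices," *Linear and Multilinear Algebra*, vol. 19, pp. 141–147, 1986.

[11] A. Shakouri, M. Heidema, and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010, 2026.
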